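# Interacting Multiple Model Particle Filtering as a Radix Sort: Sharp Rates and Gradients Faster than Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interacting multiple model particle filter stores its particles in one block per regime. Its differentiable version is analysed under multinomial resampling but recommended for use with systematic resampling. We ask what this substitution does. We show that, with systematic or stratified resampling, each time-step is a pass of a radix sort on the regime histories. Suppose there are $d$ regimes and the model's memory decays like $d^{-\alpha j}$ at lag $j$. For the filter that computes the training likelihood, the worst-case time-uniform error with $N$ particles has exponent $\min(1,\alpha)$ under systematic resampling and $\min(1,1/2+\alpha)$ under stratified resampling. The first can be far below the Monte Carlo exponent $1/2$, and the second always exceeds it. We use the ordering to construct a linear-cost gradient estimator that has the stratified rate up to logarithms. With adaptive strata, both the filter and the likelihood gradient reach the exponent $1/2+\alpha$, which no algorithm can improve.

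## 1. Introduction

The interacting multiple model particle filter (IMMPF) [1] gives each regime a fixed number of particles and resamples separately for each. Brady, Luo, Wang, Elvira and Li [2] make it differentiable and add a recurrent cache, so that switching can depend on the whole regime history. Their analysis assumes multinomial resampling. They note that it does not cover systematic resampling [3], which they recommend on empirical grounds.

Systematic and stratified resampling [4] depend on the order of the particles. A bad order can prevent the variance of a systematic resampling step from vanishing [5, 6], while a good order reduces it. After sorting along a Hilbert curve in dimension $D\ge2$, one stratified step has variance $O(N^{-1-2/D})$ [6, 7]. A version of sequential quasi-Monte Carlo [8] has mean squared error $O(N^{-1-4/(D(D+4))})$, with a time-dependent constant [7]. Ordered resampling is also used in discrete particle filters [9, 10] and for changepoints [11].

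The IMMPF contains no sorting step, but its block layout sorts the particles anyway, by most recent regime first. The same mechanism underlies radix sort and the positional Burrows–Wheeler transform [12]. We have not found this observation, or its consequences, in the literature on the IMMPF.

Gradients are harder. The ancestral estimator [13, 14] averages sums along whole trajectories, and these sums differ even between neighbouring particles. Backward averaging gives time-uniform errors of order $N^{-1/2}$ [15], but requires a transition density, which a deterministic cache lacks. Fixed-lag estimators [16] also have Monte Carlo error bounds. Sorting has been used in a smooth relaxation of systematic resampling [17]. We know of no earlier particle gradient estimator with a proved time-uniform rate faster than $N^{-1/2}$.

Our contributions are as follows.

- We construct such a gradient estimator. It leaves the forward pass of the stratified IMMPF unchanged and has cost linear in $N$.
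- We determine the worst-case rates of the IMMPF likelihood filter under systematic and stratified resampling. The exponents do not depend on the dimension of the cache.
- We show that adaptive strata give error $N^{-1/2-\alpha}$ for the filter and, up to logarithms, for the gradient. We prove matching lower bounds.
- We give a model in which systematic resampling makes the ancestral gradient require exponentially many particles in the trajectory length.

Section 2 states the problem and Section 3 recalls the algorithms. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 concludes. The longer proofs are in the appendices.

## 2. Problem Statement

The model of [2] has a regime $k_t\in\{0,\dots,d-1\}$ with $d\ge2$, a cache $r_t$, a state $x_t$ and an observation $y_t$:
$$
k_t\sim K(\cdot\mid r_{t-1}),\quad r_t=R(k_t,r_{t-1}),\quad x_t\sim M(\cdot\mid x_{t-1},k_t),\quad y_t\sim G(\cdot\mid x_t,k_t).
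$$
During training the states are known, and the joint likelihood is computed by a filter in which only the regimes are hidden. We call this the *likelihood filter*.

Write $h_t=(k_0,\dots,k_t)$ for a history, $h_{-1}$ for the empty history, and $hk$ for $h$ extended by $k$. The cache is a function of the history, so we write the switching probabilities as $K_t(k\mid h)$. For positive functions $g_t$, define
$$
\pi_t(h_t)=\frac1{Z_t}\prod_{s=0}^tK_s(k_s\mid h_{s-1})\,g_s(h_s),
$$
where $Z_t$ is the normalising constant. In the likelihood filter, $g_t=G(y_t\mid x_t,k_t)M(x_t\mid x_{t-1},k_t)$ and $Z_t$ is the likelihood. We allow $g_t$ to depend on the whole history, as happens when a state is integrated out analytically.

We wish to estimate $\pi_t(\psi)$, $\log Z_t$ and their gradients in a parameter $\theta$. The test function $\psi$ does not depend on $\theta$, and $\partial$ denotes the derivative in any one coordinate of $\theta$.

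Fix $\rho\in(0,1)$ and put
$$
\alpha=\frac{\log(1/\rho)}{\log d}.
$$
For histories of equal length, write $h\sim_jh'$ if their last $j$ entries agree. If $j$ exceeds the length, this means $h=h'$. Define
$$
[f]=\sup_{j\ge0}\ \max_{h\sim_jh'}\rho^{-j}|f(h)-f(h')|,\qquad \|f\|_\rho=\|f\|_\infty+[f].
$$
In particular, $\operatorname{osc}f=\max f-\min f\le[f]$. We make the following assumptions at the parameter value of interest, for some $L>0$.

**Assumption 1.** For all $t$ and $k$, the functions $h\mapsto\log K_t(k\mid h)$ and $h\mapsto\log g_t(hk)$ are finite and have seminorm $[\,\cdot\,]$ at most $L$.

**Assumption 2** (for gradients only). As functions of $h_t$, both $\partial\log K_t$ and $\partial\log g_t$ have norm $\|\cdot\|_\rho$ at most $L$, for all $t$.

The data are fixed, and $\|\cdot\|_2$ refers to the randomness of the algorithm. Constants $C,c>0$ and $\lambda\in(0,1)$ depend only on $d,\rho,L$.

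**Problem analysis**

In the likelihood filter, $g_t$ depends only on $k_t$, so Assumption 1 restricts neither the data nor the positive densities $M$ and $G$. It holds whenever $R$ is a $\rho$-contraction in $r$ on a bounded invariant set of caches on which $\log K$ is Lipschitz.

For example, the gated cache of [2] is
$$
R(k,r)=\sigma(\Theta_1r)\odot\sigma(\Theta_2k')\odot r+\tanh(\Theta_3k'),
$$
where $\sigma$ is the sigmoid and $k'$ is the one-hot encoding of $k$. Let $\varsigma<1$ be the largest entry of $\sigma(\Theta_2)$. The cube $\|r\|_\infty\le1/(1-\varsigma)$ is invariant, and on it the Jacobian has sup-norm at most
$$
\rho_0=\varsigma\Big(1+\frac{\|\Theta_1\|_\infty}{4(1-\varsigma)}\Big).
$$
Suppose $\rho_0<1$. Then $\partial r_t$ is bounded, and differs by $O((j+1)\rho_0^j)$ between histories that share their last $j$ entries. Both assumptions therefore hold for any $\rho\in(\rho_0,1)$, provided $\log K$ is twice continuously differentiable and $\partial\log g_t$ is bounded along the data.

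As a point of comparison, one could keep only the last $\log_dN$ regimes, as generalised pseudo-Bayesian filters do [18]. This perturbs the model by order $\rho^{\log_dN}=N^{-\alpha}$.

## 3. Background

### 3.1. Resampling in the IMMPF

Let $N=dn$. We state the filter with unnormalised weights and general strata. All intervals are half-open, and $|I|$ is the length of $I$.

> **Algorithm 1.** Start from $N$ copies of the empty history, each of weight $1/N$. At time $t\ge0$, do the following for $k=0,\dots,d-1$ in order.
>
> 1. Set $c_k=\sum_iw^i_{t-1}K_t(k\mid h^i_{t-1})$. Cover $[0,1)$, in order of $i$, by intervals of lengths $w^i_{t-1}K_t(k\mid h^i_{t-1})/c_k$. Let $A_k(u)$ be the index of the interval containing $u$.
> 2. Divide $[0,1)$ into intervals called *strata*. In each stratum $I$ choose a point $U_I$, and set $a_I=A_k(U_I)$.
> 3. Taking the strata from left to right, append $h^{a_I}_{t-1}k$ to the new population, with weight $c_k|I|\,g_t(h^{a_I}_{t-1}k)$.

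The outputs are
$$
\gamma^N_t=\sum_iw^i_t\delta_{h^i_t},\qquad Z^N_t=\gamma^N_t(1),\qquad \pi^N_t=\gamma^N_t/Z^N_t.
$$
We write $\bar w^i_t=w^i_t/Z^N_t$.

The IMMPF uses $n$ equal strata per regime. Under *stratified* resampling the $U_I$ are independent and uniform on their strata. Under *systematic* resampling the points are $(j+U_{t,k})/n$ for $0\le j<n$. The uniform offsets $U_{t,k}$ are independent over time, and may be either shared or independent across regimes. *Multinomial* resampling instead draws each $U_I$ independently from the whole of $[0,1)$.

### 3.2. Existing gradient estimators

Put $\phi_s=\partial\log(K_sg_s)$. Direct differentiation gives
$$
\partial\log Z_T=\sum_{s\le T}\pi_T(\phi_s),\qquad \partial\pi_t(\psi)=\sum_{s\le t}\operatorname{Cov}_{\pi_t}(\psi,\phi_s).\tag{1}
$$
The *ancestral estimator* [13, 14] of the first quantity is $\pi^N_T(\sum_s\phi_s)$. Theorem 3(b) shows that its worst-case error cannot beat $N^{-1/2}$, even with stratified resampling.

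In the likelihood filter, the estimator of [2] averages the past scores over all possible ancestors of a block. Equivalently, it differentiates $\log Z^N_T$ with the histories held fixed. This loses information when switching is not Markov, as the following example shows.

Label two regimes $\pm1$. Let $k_0,k_1$ be independent and uniform, and let $k_2=k_0$ with probability $3/4$. Take $g_0=e^{\theta k_0}$, $g_1=1$ and $g_2=1+k_2/2$. Then $Z_2=\cosh\theta+\frac14\sinh\theta$, whereas $Z^N_2$ with fixed histories is proportional to $\cosh\theta$. At $\theta=0$ the gradient is $1/4$, and its estimate is $0$ for every $N$. We therefore need a different estimator.

## 4. The Self-Sorting Filter and Its Gradient

### 4.1. The order of the particles

Order histories by their last entry, breaking ties by the previous entry, and so on.

**Lemma 1.** *For every choice of points $U_I\in I$, the particles of Algorithm 1 are in non-decreasing order at every time.*

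*Proof.* This holds for the empty histories. Suppose it holds at time $t-1$. The new blocks are appended in order of their last entry. Within a block, the points increase and $A_k$ is non-decreasing, so the ancestors are in order. ∎

To use this order, we arrange the strata in groups. A *design* is a partition of $[0,1)$ into intervals $\Gamma$, called *groups*, each cut into $b_\Gamma$ equal strata. It may depend on $t$, $k$ and $A_k$. Let $\operatorname{osc}_\Gamma f$ be the oscillation of $u\mapsto f(h_{t-1}^{A_k(u)})$ on $\Gamma$. We say the design has *accuracy* $\varepsilon$ if, at every step and for every $f$,
$$
\sum_\Gamma\frac{|\Gamma|^2}{b_\Gamma}(\operatorname{osc}_\Gamma f)^2\le\varepsilon^2[f]^2.\tag{2}
$$

We consider two designs, each with an integer parameter $1\le b\le n$.

- **Equal design.** Collect the $n$ equal strata into consecutive groups of between $b$ and $2b-1$ strata. The forward pass is the IMMPF for every $b$.
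- **Adaptive design.** A *cell of depth $j$* is a maximal interval on which the last $j$ entries of $h_{t-1}^{A_k(u)}$ are constant. Put $\nu=n/b$ and start from $[0,1)$ at depth $0$. Whenever a cell $\Gamma$ of depth $j$ has $|\Gamma|\rho^j>\nu^{-1-\alpha}$, replace it by the cells of depth $j+1$ that it contains. The final cells are the groups, and each has $b$ strata.

The adaptive rule follows the partitioning method of Birman and Solomyak [19]. Define
$$
e_1(n)=\frac1n\sum_{i=1}^ni^{-\alpha},\qquad e_2(n)=\frac1n\Big(\sum_{i=1}^ni^{-2\alpha}\Big)^{1/2}.
$$
Then $e_1(n)\asymp n^{-\min(1,\alpha)}$ and $e_2(n)\asymp n^{-\min(1,1/2+\alpha)}$, apart from an extra factor $\log n$ in $e_1$ when $\alpha=1$, and $\sqrt{\log n}$ in $e_2$ when $\alpha=1/2$.

**Lemma 2.**

*(a) With $n$ equal strata, $\sum_I|I|\operatorname{osc}_If\le Ce_1(n)[f]$. The equal design has accuracy $C\sqrt b\,e_2(n)$.*

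*(b) The adaptive design has at most $Cn$ strata and accuracy $Cb^\alpha n^{-1/2-\alpha}$.*

*Proof.* (a) By Lemma 1, the last $m$ entries of $h_{t-1}^{A_k(u)}$ change at most $d^m-1$ times as $u$ crosses $[0,1)$. In any partition into intervals, fewer than $d^m$ intervals therefore have oscillation above $\rho^m[f]$. Taking $m=\lfloor\log_di\rfloor$, the $i$-th largest oscillation is at most $\rho^{-1}i^{-\alpha}[f]$. Sum this bound over the strata. For the second claim, sum its square over the groups and use $|\Gamma|^2/b_\Gamma\le2b/n^2$.

(b) At most $\min(d^j,\nu^{1+\alpha}\rho^j)$ cells are replaced at depth $j$. Depths with $d^j\le\nu$ contribute at most $2\nu$. The other depths have $\rho^j<\nu^{-\alpha}$ and contribute at most $\nu/(1-\rho)$. Each replacement creates at most $d$ cells, so there are at most $C\nu$ groups. Each group satisfies $|\Gamma|\operatorname{osc}_\Gamma f\le\nu^{-1-\alpha}[f]$. Thus (2) holds with $\varepsilon^2=C\nu^{-1-2\alpha}/b$. ∎

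**Theorem 1.** *Under Assumption 1, the following hold for all $t$, $n$ and $\psi$.*

*(a) With equal strata and any points $U_I\in I$, in particular under systematic resampling,*
$$
|\pi^N_t(\psi)-\pi_t(\psi)|\le C[\psi]e_1(n),\qquad |\log(Z^N_t/Z_t)|\le C(t+1)e_1(n).
$$

*(b) With stratified resampling and a design of accuracy $\varepsilon$, the estimate $Z^N_t$ is unbiased, and*
$$
\|\pi^N_t(\psi)-\pi_t(\psi)\|_2\le C[\psi]\varepsilon,\qquad \operatorname{Var}(Z^N_t/Z_t)\le(1+C\varepsilon^2)^{t+1}-1.
$$
*Taking $b=1$ gives $\varepsilon=Ce_2(n)$ for the IMMPF and $\varepsilon=Cn^{-1/2-\alpha}$ for the adaptive design.*

*Proof.* See Appendix B. ∎

### 4.2. A gradient estimator with local baselines

Resampling a score creates noise of order one per particle, because scores remember old regimes. Averaging the scores removes this noise but introduces bias. We instead cancel each particle's noise by subtracting it from the other particles of its group. Those particles are drawn independently, so no bias is introduced. They have similar futures, so the cancellation is almost exact. This is a local, recursive form of the leave-one-out baseline for REINFORCE [20].

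We also use a fixed lag [16]. Divide time into consecutive windows $B$ of length $W$, and let $t_0(B)$ be the first time in $B$. A window is *live* at time $t$ if $t_0(B)\le t<t_0(B)+2W$. At most two windows are live at once.

> **Algorithm 2.** Run Algorithm 1 with stratified resampling and $b\ge2$. For each window $B$, set $S^i_{B,t}=0$ for $t<t_0(B)$. While $B$ is live, update as follows for each regime $k$.
>
> 1. Set $V^i=S^i_{B,t-1}+\mathbf 1_{t\in B}\,\partial\log K_t(k\mid h^i_{t-1})$.
> 2. For each stratum, set $\bar V_I=|I|^{-1}\int_IV^{A_k(u)}\,du$ and $\xi_I=V^{a_I}-\bar V_I$.
> 3. For a stratum $I$ in group $\Gamma$, set
> $$\tilde V_I=V^{a_I}-\frac1{b_\Gamma-1}\sum_{I'\subset\Gamma,\ I'\ne I}\xi_{I'}.\tag{3}$$
> 4. Give the new particle from $I$ the score $\tilde V_I+\mathbf 1_{t\in B}\,\partial\log g_t(h^{a_I}_{t-1}k)$.

With $t_B=\min(T,t_0(B)+2W-1)$, the estimators of the two quantities in (1) are
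$$
\hat\ell_T=\sum_{B:\,t_0(B)\le T}\ \sum_i\bar w^i_{t_B}S^i_{B,t_B},\qquad
\hat p_t(\psi)=\sum_{B\text{ live at }t}\ \sum_i\bar w^i_t\big(\psi(h^i_t)-\pi^N_t(\psi)\big)S^i_{B,t}.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Use either design with $\max(2,W^2\log N)\le b\le n$, and let $\varepsilon$ be its accuracy. Then, for all $T$ and $\psi$,*
$$
\|\hat\ell_T-\partial\log Z_T\|_2\le C\Big\{W\varepsilon\sqrt{T+1}+(T+1)(W\varepsilon^2+\lambda^W)\Big\},
$$
*and, for every $t$,*
$$
\|\hat p_t(\psi)-\partial\pi_t(\psi)\|_2\le C[\psi]\,(W^2\varepsilon+\lambda^W).
$$

*Proof.* See Appendix C. ∎

Choose the least $W$ with $\lambda^W\le N^{-2-2\alpha}$, and take $b=\lceil W^2\log N\rceil$. This is admissible for all large $N$. Up to powers of $\log N$, the two errors are then at most
$$
\sqrt T\,N^{-q}+TN^{-2q}\qquad\text{and}\qquad N^{-q},\tag{4}
$$
where $q=\min(1,1/2+\alpha)$ for the IMMPF and $q=1/2+\alpha$ for the adaptive design. In both cases $q>1/2$.

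### 4.3. Practical considerations

The stratum averages follow from one cumulative sum per regime. With the equal design, Algorithm 2 therefore takes $O(dN)$ operations per time-step, in addition to evaluating the model. The adaptive design also inspects the last $O(\log N)$ regimes of each particle.

The recursion is linear, so per-particle gradients need not be stored. One can run it on the scalars $\log K_t$ and $\log g_t$, with gradients stopped through the weights, intervals and ancestors. A single backward pass then returns every coordinate of $\hat\ell_T$.

## 5. Worst-Case Examples

### 5.1. Lower bounds

The *flat model* has $K_t\equiv1/d$ and $g_t\equiv1$. Let $\beta$ be a function of the regime with mean zero and variance one under the uniform law.

**Theorem 3.**

*(a) In the flat model with systematic resampling, for every $n$ and every $t$ with $d^{t+1}\ge4dN$, there is a $\psi$ with $[\psi]\le1$ such that*
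$$
\Pr\big(|\pi^N_t(\psi)-\pi_t(\psi)|\ge cN^{-\alpha}\big)\ge\tfrac14.
$$

*(b) In the flat model with equal strata, let $N=d^m$ and $t\ge m$. Under systematic resampling, every $\psi=\sum_{s\le t}\omega_s\beta(k_s)$ satisfies*
$$
\|\pi^N_t(\psi)-\pi_t(\psi)\|_2^2\ge\frac1d\sum_{s\le t-m}\omega_s^2.
$$
*Under stratified resampling, the mean squared error for $\psi=\beta(k_{t-m})$ is exactly $1/N$.*

*(c) For every $n$, there are a model satisfying Assumption 1 and a $\psi$ with $[\psi]\le1$ for which every run with equal strata has error at least $c/N$.*

*(d) Let $m$ be the least integer with $d^m\ge2N$, and consider any randomised algorithm.*

- *If $t\ge m$ and it evaluates $\psi$ on at most $N$ histories, its root mean squared error for $\pi_t(\psi)$ in the flat model is at least $cN^{-1/2-\alpha}$ for some $\psi$ with $[\psi]\le1$.*
- *If $T\ge2m$ and it evaluates each $g_s$, with its derivatives, on at most $N$ histories, its root mean squared error for $\partial\log Z_T$ is at least $c\sqrt T\,N^{-1/2-\alpha}$ in some model satisfying Assumptions 1 and 2.*

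*Proof.* See Appendix D. ∎

### 5.2. Results

Table 1 combines Theorems 1 and 3. The bounds match up to constants, except for the logarithmic factors at $\alpha=1$ in the first row and $\alpha=1/2$ in the second.

**Table 1.** Worst-case root mean squared error over all times, all models satisfying Assumption 1, and all $\psi$ with $[\psi]\le1$.

| Resampling | Error | Comparison with $N^{-1/2}$ |
|---|---|---|
| Systematic | $N^{-\min(1,\alpha)}$ | Slower when $\rho>d^{-1/2}$ |
| Stratified | $N^{-\min(1,1/2+\alpha)}$ | Always faster |
| Stratified, adaptive design | $N^{-1/2-\alpha}$ | Always faster, and optimal |

By (4) and Theorem 3(d), the adaptive likelihood gradient is optimal up to logarithms in both $N$ and $T$, for $C\log N\le T\le N^{1+2\alpha}$. The equal design has the same optimality when $\alpha\le1/2$.

The failure of systematic resampling also affects the IMMPF that samples $x_t$. Take independent uniform regimes, uninformative observations, and
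$$
x_t=\rho x_{t-1}+\beta(k_t)+\eta_t,\qquad x_{-1}=0,
$$
with independent centred Gaussian noise $\eta_t$. Given the offsets, the particle mean has expectation $\pi^N_t(\sum_s\rho^{t-s}\beta(k_s))$. By Jensen's inequality and Theorem 3(b), its root mean squared error is at least $N^{-\alpha}/\sqrt d$ when $N=d^m$ and $t\ge m$. With eight regimes and $\rho=0.9$, the exponent $\alpha$ is about $0.05$.

Finally, take uniform switching and $g_s=e^{\theta\beta(k_s)}$, at $\theta=0$. When $N$ is a power of $d$, the ancestral gradient under systematic resampling has mean squared error at least $(T+1-\log_dN)/d$. Keeping this bounded requires $N$ to grow like $d^T$.

## 6. Conclusions

The block layout of the IMMPF sorts its particles by recent regime history. Stratified resampling turns this order into a rate faster than Monte Carlo, and local baselines carry that rate over to the gradient. Systematic resampling can fall into step with the same order and converge much more slowly.

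There are three main limitations. The upper bounds concern filters that sample only the regimes, since independently sampled continuous states contribute Monte Carlo error of their own. The slow examples for systematic resampling have equal weights, and we do not claim that they are typical. The sufficient group size in Theorem 2 is of order $\log^3N$, which may be large at practical particle counts, and we have not tested the estimator numerically.

## Appendix A. Regularity of the model

For $-1\le s\le u\le t$, define
$$
H_{s,t}(h_s)=\sum_{k_{s+1},\dots,k_t}\ \prod_{l=s+1}^tK_l(k_l\mid h_{l-1})g_l(h_l),\qquad
P^t_{s,u}f(h)=\mathbb E_{\pi_t}[f(h_u)\mid h_s=h].
$$
The next lemma uses a standard coupling argument for chains with decaying memory; see, for example, [21].

**Lemma A.1.** *Let Assumption 1 hold and put $\kappa=2L/(1-\rho)$.*

*(a) $[\log H_{s,t}]\le\kappa$.*

*(b) $[P^t_{s,u}f]\le C\lambda^{u-s}[f]$.*

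*(c) If $f$ is a function of $h_s$ and $\psi$ is a function of $h_u$, then*
$$
|\operatorname{Cov}_{\pi_u}(f,\psi)|\le C\lambda^{u-s}\|f\|_\infty[\psi],\qquad |\pi_t(f)-\pi_u(f)|\le C\lambda^{u-s}\|f\|_\infty.
$$

*Proof.* (a) Let $h\sim_jh'$ and append the same continuation to both. The logarithms of the two products differ by at most $2L\sum_{i\ge0}\rho^{j+i}=\kappa\rho^j$. Summing over continuations preserves this ratio bound.

(b) The conditional laws of the continuation from $h$ and $h'$ thus have ratio at least $e^{-2\kappa\rho^j}$. They can be coupled to agree with at least that probability. For $f'=P^t_{u-m,u}f$, this gives
$$
|f'(h)-f'(h')|\le\rho^{j+m}[f]+(1-e^{-2\kappa\rho^j})\operatorname{osc}f.
$$
With $\eta=e^{-2\kappa}$, it follows that
$$
\operatorname{osc}f'\le(1-\eta)\operatorname{osc}f+\rho^m[f],\qquad [f']\le2\kappa\operatorname{osc}f+\rho^m[f].
$$
Put $a=\eta/(4\kappa)$ and fix $m$ with $(1+a)\rho^m\le a/2$. Each block of $m$ steps contracts $\operatorname{osc}f+a[f]$ by the factor $1-\eta/2$. This seminorm is equivalent to $[f]$, and a shorter block multiplies $[f]$ by at most $1+2\kappa$. The tower property now gives (b).

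(c) The covariance equals $\operatorname{Cov}_{\pi_u}(f,P^u_{s,u}\psi)$, so the first bound follows from (b). For the second, write
$$
\pi_t(f)-\pi_u(f)=\operatorname{Cov}_{\pi_u}(f,H_{u,t})/\pi_u(H_{u,t}),
$$
and note that $[H_{u,t}]\le\kappa e^\kappa\min H_{u,t}$ by (a). ∎

## Appendix B. Proof of Theorem 1

We use the bounded differences inequality [22]. If $F$ is a function of independent variables, and changing the $i$-th changes $F$ by at most $\delta_i$, then
$$
\Pr(|F-\mathbb EF|>x)\le2e^{-2x^2/\sum_i\delta_i^2},\qquad\text{so}\qquad \|F-\mathbb EF\|_4\le\Big(\sum_i\delta_i^2\Big)^{1/2}.\tag{B.1}
$$
At step $s$, call a quantity *predictable* if it is determined by the earlier steps. Write $\mathbb E_{s-1}$ for expectation given those steps, and $\|F\|_{4,s}=(\mathbb E_{s-1}F^4)^{1/4}$.

**One step.** Fix $0\le s\le t$. With $c_k$ taken from step $s$, define
$$
v_k(h)=g_s(hk)H_{s,t}(hk),\qquad \underline v_k=\min_hv_k(h),\qquad \mu_s=\sum_kc_k\underline v_k,\qquad Y_s=\gamma^N_s(H_{s,t}).
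$$
Then $\mu_s$ is predictable, and
$$
Y_s=\sum_kc_k\sum_I|I|v_k(h^{a_I}_{s-1})\ge\mu_s,\qquad
Y_{s-1}=\sum_kc_k\int_0^1v_k(h^{A_k(u)}_{s-1})\,du\ge\mu_s.\tag{B.2}
$$
Since $[\log v_k]\le L+\rho\kappa\le\kappa$, we also have $\|v_k\|_\rho\le C\underline v_k$.

For a predictable function $\varphi$ of $h_s$, put $f_k(h)=v_k(h)\varphi(hk)$ and
$$
\begin{aligned}
\Delta_s(\varphi)&=\gamma^N_s(H_{s,t}\varphi)-\gamma^N_{s-1}(H_{s-1,t}P^t_{s-1,s}\varphi)\\
&=\sum_kc_k\sum_I\Big\{|I|f_k(h^{a_I}_{s-1})-\int_If_k(h^{A_k(u)}_{s-1})\,du\Big\}.
\end{aligned}
$$
Here $[f_k]\le C\underline v_k\|\varphi\|_\rho$. In case (a), Lemma 2(a) gives
$$
|\Delta_s(\varphi)|\le C\mu_se_1(n)\|\varphi\|_\rho.\tag{B.3}
$$
In case (b), $\mathbb E_{s-1}\Delta_s(\varphi)=0$. Changing one point in a group $\Gamma$ of block $k$ changes $\Delta_s(\varphi)$ by at most $c_k|\Gamma|\operatorname{osc}_\Gamma(f_k)/b_\Gamma$. By (B.1) and (2),
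$$
\|\Delta_s(\varphi)\|_{4,s}\le C\mu_s\varepsilon\|\varphi\|_\rho.\tag{B.4}
$$

**Filtering error.** Let $X_s=\gamma^N_s(H_{s,t}P^t_{s,t}\psi)/Y_s$, so that $X_{-1}=\pi_t(\psi)$ and $X_t=\pi^N_t(\psi)$. Then
$$
X_s-X_{s-1}=\Delta_s(\varphi_s)/Y_s,\qquad\text{where }\varphi_s=P^t_{s,t}\psi-X_{s-1}.
$$
The number $X_{s-1}$ is an average of values of $P^t_{s,t}\psi$. Hence $\|\varphi_s\|_\rho\le2[P^t_{s,t}\psi]\le C\lambda^{t-s}[\psi]$. Apply (B.2) with (B.3) or (B.4), and sum the geometric series.

**Likelihood.** We have $Y_{-1}=Z_t$, $Y_t=Z^N_t$ and $Y_s-Y_{s-1}=\Delta_s(1)$. In case (a),
$$
|\log(Y_s/Y_{s-1})|\le|\Delta_s(1)|/\mu_s\le Ce_1(n).
$$
In case (b), $Y_s$ is a martingale and $\mathbb E_{s-1}Y_s^2\le(1+C\varepsilon^2)Y_{s-1}^2$. Iterating proves both likelihood bounds. ∎

## Appendix C. Proof of Theorem 2

Fix a window $B$ with first time $t_0$, and a time $t$ at which it is live. We drop $B$ from the scores and keep the notation of Appendix B for the horizon $t$.

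**Step 1: the scores stay small.** Let $S^*_s=\max_i|S^i_s|$. At step $s$, all $|V^i|$ are at most $Q=S^*_{s-1}+L$. The correction in (3) averages at least $b-1$ conditionally independent centred variables, each with range at most $2Q$.

By (B.1) and a union bound over at most $CN$ particles, the largest correction has conditional second moment at most $CQ^2\log N/b\le CQ^2/W^2$. Therefore
$$
\|S^*_s\|_2\le(1+C/W)(\|S^*_{s-1}\|_2+L)+L.
$$
The scores start at zero and are updated at most $2W$ times, so
$$
\|S^*_s\|_2\le CW.\tag{C.1}
$$

**Step 2: an interpolation.** For $-1\le s\le t$, define
$$
\Phi_s=\sum_{u\in B,\ s<u\le t}P^t_{s,u}\phi_u,\qquad
X_s=\frac1{Y_s}\sum_iw^i_sH_{s,t}(h^i_s)\big(S^i_s+\Phi_s(h^i_s)\big).
$$
Assumption 2 and Lemma A.1(b) give $\|\Phi_s\|_\infty\le2LW$ and $[\Phi_s]\le C\lambda^{\max(t_0-s,0)}$. The endpoints are
$$
X_{-1}=\ell_{B,t}:=\sum_{u\in B,\ u\le t}\pi_t(\phi_u),\qquad X_t=\hat\ell_{B,t}:=\sum_i\bar w^i_tS^i_t.
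$$
Put $D_s=Y_s(X_s-X_{s-1})$ and $\varphi_s=\mathbf 1_{s\in B}\,\partial\log g_s+\Phi_s-X_{s-1}$. Then
$$
D_s=\Xi_s+\gamma^N_s(H_{s,t}\varphi_s),\qquad\text{where }\ \Xi_s=\sum_kc_k\sum_I|I|\,v_k(h^{a_I}_{s-1})\tilde V_I.
$$
The correction in $\tilde V_I$ is conditionally centred and independent of $a_I$. Hence
$$
\mathbb E_{s-1}D_s=\sum_iw^i_{s-1}H_{s-1,t}(h^i_{s-1})\Big(S^i_{s-1}+P^t_{s-1,s}(\mathbf 1_{s\in B}\phi_s+\Phi_s)(h^i_{s-1})-X_{s-1}\Big).
$$
The middle term in the bracket is $\Phi_{s-1}(h^i_{s-1})$, so this sum is zero by the definition of $X_{s-1}$. Consequently,
$$
D_s=(\Xi_s-\mathbb E_{s-1}\Xi_s)+\Delta_s(\varphi_s).\tag{C.2}
$$

**Step 3: cancellation within groups.** Summing (3) over a group gives
$$
\sum_{I\subset\Gamma}\tilde V_I=\sum_{I\subset\Gamma}\bar V_I,
$$
which is predictable. The strata of a group have equal length. We may therefore subtract from $v_k$ its minimum over each group, changing $\Xi_s$ only by a predictable quantity. After this subtraction, the factor from $v_k$ is at most $o=\operatorname{osc}_\Gamma v_k$ in absolute value.

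Now change one point $U_I$ in $\Gamma$. Since $|\tilde V_I|\le3Q$, its own term changes by at most $6c_k|I|Qo$. Each of the other $b_\Gamma-1$ terms changes by at most $2c_k|I|Qo/(b_\Gamma-1)$. The total change is at most $8c_k|I|Qo$. Thus (B.1), (2) and $[v_k]\le C\underline v_k$ give
$$
\|\Xi_s-\mathbb E_{s-1}\Xi_s\|_{4,s}\le C\mu_s\varepsilon Q.
$$

For $s\ge t_0$, we have $\|\varphi_s\|_\rho\le C(S^*_{s-1}+W)$. For $s<t_0$, we have $\Xi_s=0$, and $X_{s-1}$ is an average of values of $\Phi_s$, so $\|\varphi_s\|_\rho\le C\lambda^{t_0-s}$. Combining these facts with (C.2) and (B.4),
$$
\|D_s\|_{4,s}\le C\mu_s\varepsilon\Lambda_{B,s},\qquad
\Lambda_{B,s}=\begin{cases}\lambda^{t_0-s},&s<t_0,\\ S^*_{s-1}+W,&t_0\le s\le t.\end{cases}\tag{C.3}
$$
Divide by $Y_s\ge\mu_s$, sum over $s$ and use (C.1). This yields
$$
\|\hat\ell_{B,t}-\ell_{B,t}\|_2\le CW^2\varepsilon.\tag{C.4}
$$

**Step 4: the likelihood gradient.** For each window take $t=t_B$, and write
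$$
X_s-X_{s-1}=\frac{D_s}{Y_{s-1}}-\frac{D_s\,\Delta_s(1)}{Y_sY_{s-1}}.
$$
The first term is a martingale difference with $L^2$ norm at most $C\varepsilon\|\Lambda_{B,s}\|_2$. By (B.2), (B.4), (C.3) and the conditional Cauchy–Schwarz inequality, the second has $L^2$ norm at most $C\varepsilon^2\|\Lambda_{B,s}\|_2$.

For fixed $s$, the sum of $\|\Lambda_{B,s}\|_2$ over windows with $t_B\ge s$ is at most $CW$. Indeed, at most two of them are live at $s$, and the later ones give a geometric series. Sum first over windows and then over $s$, using orthogonality for the martingale terms:
$$
\Big\|\hat\ell_T-\sum_B\ell_{B,t_B}\Big\|_2\le CW\big(\varepsilon\sqrt{T+1}+\varepsilon^2(T+1)\big).
$$
If $u\in B$, then either $t_B=T$ or $t_B-u\ge W$. By (1) and Lemma A.1(c), $\sum_B\ell_{B,t_B}$ differs from $\partial\log Z_T$ by at most $C(T+1)\lambda^W$. This proves the first bound.

**Step 5: the gradient of a filtering mean.** By scaling and shifting, assume $[\psi]\le1$ and $1\le\psi\le2$. Consider the model in which $g_t$ is replaced by $g_t\psi$, and mark its quantities with a superscript $\psi$. It satisfies both assumptions with $L+1$. Up to time $t$ it has the same particles and scores, and only its final weights differ. Hence
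$$
\hat p_t(\psi)=\pi^N_t(\psi)\sum_{B\text{ live}}(\hat\ell^\psi_{B,t}-\hat\ell_{B,t}),
$$
while
$$
\sum_{B\text{ live}}\ \sum_{u\in B,\ u\le t}\operatorname{Cov}_{\pi_t}(\psi,\phi_u)=\pi_t(\psi)\sum_{B\text{ live}}(\ell^\psi_{B,t}-\ell_{B,t}).
$$
Apply (C.4) to both models, together with Theorem 1(b) and the bound $|\ell^\psi_{B,t}-\ell_{B,t}|\le4LW$. The two expressions differ by at most $CW^2\varepsilon$ in $L^2$. Every omitted time $u$ has $t-u>W$, so the omitted terms of (1) sum to at most $C\lambda^W$ by Lemma A.1(c). ∎

## Appendix D. Proof of Theorem 3

Index the particles from $0$. In the flat model with equal strata, all weights equal $1/N$ and $A_k(u)=\lfloor Nu\rfloor$. Under systematic resampling, particle $kn+j$ has ancestor $dj+J_{t,k}$, where $J_{t,k}=\lfloor dU_{t,k}\rfloor$ is a uniform digit.

Attach labels to the particles. Set $z^i_{-1}=i/N$, and give a particle with regime $k$ and ancestor $a$ the label $(k+z^a_{t-1})/d$. The leading base-$d$ digits of a label are then $k_t,k_{t-1},\dots,k_0$. If $Nz^a_{t-1}\in[a,a+1)$ for every $a$, then
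$$
Nz^i_t\in i+\Big[\frac{J_{t,k}}d,\frac{J_{t,k}+1}d\Big)\qquad\text{for }i=kn+j.\tag{D.1}
$$
This interval lies in $[i,i+1)$, so (D.1) holds at all times by induction.

**(a)** Let $m$ be the least integer with $d^m\ge4dN$, so that $d^m<4d^2N$. The last $m$ regimes of a history specify a base-$d$ interval of length $d^{-m}$. Let $\mathcal S$ be the set of histories whose interval is contained in
$$
\bigcup_{i=0}^{N-1}\Big[\frac iN,\frac iN+\frac1{dN}\Big).
$$
Each component contains such intervals of total length at least $1/(dN)-2d^{-m}\ge1/(2dN)$. Thus $\pi_t(\mathcal S)\ge1/(2d)$.

With probability at least $(1-1/d)^d\ge1/4$, all the $J_{t,k}$ are non-zero. By (D.1), no particle then lies in $\mathcal S$. The function $\psi=\rho^m\mathbf 1_{\mathcal S}$ has $[\psi]\le1$, and on this event its error is at least $(4d^2N)^{-\alpha}/(2d)$.

**(b)** When $N=d^m$, (D.1) says that the last $m$ regimes of particle $i$ are the digits of $i$, and that $k_{t-m}=J_{t,k_t}$. The last $m$ regimes therefore contribute no error. Every prefix of a particle was itself a particle, so along every history
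$$
k_s=J_{s+m,\,k_{s+m}}\qquad(0\le s\le t-m).
$$
Let $\bar\beta_s=\pi^N_t(\beta(k_s))$, and condition on the offsets after time $s+m$. These determine $k_{s'}$ for every particle and every $s'>s$. Conditionally, then,
$$
\bar\beta_s=\sum_kp_k\,\beta(J_{s+m,k})
$$
for a fixed probability vector $p$. This has mean zero. Its variance is $\sum_kp_k^2\ge1/d$ for independent offsets and $1$ for shared offsets. The $\bar\beta_s$ are thus orthogonal, which proves the inequality.

Under stratified resampling, (D.1) holds with an independent digit for each particle. The $N$ values of $k_{t-m}$ are then independent and uniform, giving mean squared error $1/N$.

**(c)** Take $g_t\equiv1$ and independent regimes. Give regime $0$ probability $p=(\lfloor n/2\rfloor+1/2)/n\in[1/2,3/4]$, and share the rest equally. For $t\ge1$, let $\psi=\rho\,\mathbf 1\{k_{t-1}=k_t=0\}$, so that $[\psi]\le1$ and $\pi_t(\psi)=\rho p^2$.

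Every particle in block $0$ has weight $p/n$, so the estimate is an integer multiple of $\rho p/n$. Since $np$ is a half-integer, the error is at least $\rho/(4n)$.

**(d)** We use Bakhvalov's random sign argument [23]. Assign an independent uniform sign to each of the $d^m$ suffixes of length $m$, and let $\psi$ be $\rho^m/2$ times that sign. Then $[\psi]\le1$.

Given the algorithm's randomness and the answers to its queries, at least $d^m/2$ signs remain independent and uniform. The conditional variance of $\pi_t(\psi)$ is therefore at least
$$
\frac{d^m}2\Big(\frac{\rho^m}{2d^m}\Big)^2\ge\frac18(2dN)^{-1-2\alpha}.
$$
This bounds the mean squared error averaged over the signs, so some choice of signs has at least this error.

For the gradient, take independent copies $\psi_s$ of this function for $m\le s\le T$. Use uniform switching, with $g_s=\exp(\theta L\psi_s/2)$ at these times and $g_s=1$ before them. Both assumptions hold at $\theta=0$, where
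$$
\partial\log Z_T=\frac L2\sum_{s=m}^T\pi_s(\psi_s).
$$
The conditional variances add over these $T-m+1\ge T/2$ times, which proves the claim. ∎
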